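\documentclass{article}

\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{An elementary convergence proof for the ensemble transform method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The ensemble transform method turns a sample from a prior distribution into an equally weighted approximation of the posterior by solving a linear program and averaging over its solution. Reich's convergence theorem states that the resulting maps converge weakly to an optimal transport map from the prior to the posterior. Existing proofs import the existence and uniqueness theory of continuous optimal transportation. In this paper, we give a short proof that uses none of this theory and needs no assumptions on moments or supports. The limit map is built from the multipliers of the linear program. Its uniqueness and its optimality both follow from one inequality and the fact that $\E[(A-B)^+]=\E[(B-A)^+]$ for real random variables with the same law.
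\end{abstract}

\noindent {\bf AMS(MOS) subject classifications.} 65C05, 62F15, 62M20, 49Q22

\section{Introduction}

The subject of this paper is the large-ensemble limit of the ensemble transform (ET) method for Bayesian inference, which was introduced by \citet{reich13} as a deterministic substitute for resampling in particle filters. The method couples a prior ensemble optimally to its importance-weighted version and moves each member to the mean of the points to which it is coupled. Reich's Theorem 1 asserts that, for independent samples from a prior with a probability density function (PDF), these discrete maps converge weakly to a map that carries the prior to the posterior with minimal expected squared distance. No moment condition is imposed.

Reich shows that averaging preserves cyclical monotonicity and then appeals to \citet{mccann95}. Written out in full, this route requires weak limits of cyclically monotone couplings, Rockafellar's construction of a convex potential, and McCann's uniqueness theorem, whose proof refines a geometric lemma of Aleksandrov. It also requires the optimality of cyclically monotone couplings in the absence of moments \citep{pratelli08,st09}, and an argument that averaging does not alter the limiting law. Later treatments likewise take the continuous theory as an input. \citet[Theorem 6]{myers21} prove consistency from the stability theorem for optimal couplings, assuming a unique and sufficiently regular optimal map and a moment bound. \citet[Proposition 10.13]{peyre25} proves $L^2$ convergence of the averaged maps, starting from the map provided by \citet{brenier91}. \citet{segers22} dispenses with moments and obtains convergence on the interior of the support of the source measure. He uses set convergence of maximal monotone operators and takes uniqueness of the cyclically monotone coupling as a hypothesis.

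Here we prove Reich's theorem in full from two short lemmas and a compactness argument. Beyond basic facts on convexity and integration, we use only the strong law of large numbers, linear programming duality, the Arzel\`a--Ascoli theorem and Skorokhod's representation of weak convergence. There are two simplifications. First, a resampled point and an averaged point are subgradients of the same convex function at the same location. One passage to the limit therefore constructs the map, identifies the law of its image and disposes of the averaging. Second, uniqueness reduces to the observation that two ordered random variables with the same law are equal. This replaces the Aleksandrov--McCann argument by a few lines, and the same computation gives optimality.

Most of the individual devices are known. The piecewise affine potential of Lemma \ref{lem:dual} appears, for instance, in \citet[Lemma 3.2]{cpp26}. Compactness of transport potentials via Arzel\`a--Ascoli is standard; see \citet{dgl21}. Our bound on subgradients adapts the usual proof that monotone maps are locally bounded, and convergence of subgradients is classical \citep[Theorem 24.5]{rockafellar70}. The identity (\ref{eq:sym}) is a form of an observation of \citet{simons77}, and its use for optimality is a variant of the truncation argument of \citet{st09}. Proving uniqueness through convex conjugates is familiar when the potentials are integrable \citep{brenier91}. We are not aware of an earlier occurrence of the version without integrability given in Lemma \ref{lem:compare}(a).

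The material is arranged as follows. Section \ref{sec2} recalls the ET method and illustrates by two examples what a proof has to overcome. Section \ref{sec3} contains the proof. Consequences for posterior moments and for filtering are drawn in Section \ref{sec4}.

\section{Importance weights and the ensemble transform} \label{sec2}

Let the prior $\mu$ be a probability measure on $\R^N$ with a PDF. Let $L(x)=\pi_Y(y_0|x)\ge 0$ be the likelihood of the observation, a Borel function with $0<\int L\,d\mu<\infty$. The posterior is
\[
\nu(dx)=\frac{L(x)\,\mu(dx)}{\int L\,d\mu}.
\]
Given independent samples $x_1^f,x_2^f,\ldots$ from $\mu$, put
\[
w_i=\frac{L(x_i^f)}{\sum_{k=1}^M L(x_k^f)},\qquad
\mu_M=\frac1M\sum_{j=1}^M\delta_{x_j^f},\qquad
\nu_M=\sum_{i=1}^M w_i\,\delta_{x_i^f}.
\]
Apply the strong law of large numbers to $L$, $1_Q$ and $L1_Q$, where $Q$ runs through the lower orthants with rational corners. Almost surely, the weights are then defined for all large $M$, and the distribution functions of $\mu_M$ and $\nu_M$ converge to those of $\mu$ and $\nu$ at all rational points. Hence, almost surely,
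\begin{equation}\label{eq:lln}
\mu_M\to\mu\quad\mbox{and}\quad\nu_M\to\nu\quad\mbox{weakly.}
\end{equation}

The ET method takes any solution ${\bf T}^\ast=(t_{ij}^\ast)$ of the linear program
\begin{equation}\label{eq:lp}
\mbox{minimize }\sum_{i,j=1}^M t_{ij}\|x_i^f-x_j^f\|^2
\quad\mbox{subject to}\quad
t_{ij}\ge0,\quad \sum_{i=1}^M t_{ij}=\frac1M,\quad \sum_{j=1}^M t_{ij}=w_i,
\end{equation}
and forms the convex combinations
\begin{equation}\label{eq:et}
\Psi_M(x_j^f)=\bar x_j^a=\sum_{i=1}^M M t_{ij}^\ast\,x_i^f,\qquad j=1,\ldots,M.
\end{equation}
As in \citet{reich13}, weak convergence of the maps $\Psi_M$ refers to the couplings that they induce. Thus $\Psi_M$ converges weakly to $\Psi$ if
\[
\gamma_M=\frac1M\sum_{j=1}^M\delta_{(x_j^f,\bar x_j^a)}
\]
converges weakly to the law of $(X^f,\Psi(X^f))$, where $X^f\sim\mu$.

\medskip
{\sc Example.} {\it Averaging can change the limiting law if the prior has no PDF. Place half of the ensemble at $0$ and half at $1$, and let $L(1)=3L(0)$. The optimal coupling that treats all members at $0$ alike sends each of them to $1/2$ under (\ref{eq:et}). The resulting map is monotone, yet the posterior gives no mass to $1/2$.}

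\medskip
{\sc Example.} {\it Optimality alone need not identify the limit. For a Cauchy prior and $L(x)=e^{-x^2}$, the posterior has a finite second moment and the prior does not. Every coupling of the two therefore has infinite expected squared distance.}

\section{A convergence proof based on linear programming duality} \label{sec3}

We begin with two elementary remarks on convexity. Let $U$ be the interior of the convex hull of the support of $\mu$. Since $\mu$ has a PDF, this hull lies in no hyperplane, so $U$ is non-empty. The boundary of the hull is a Lebesgue null set, because each ray from a fixed point of $U$ meets it at most once. Hence $\mu(U)=1$.

Next, a real-valued convex function $\psi$ on an open convex set is continuous and has at each point $x$ a non-empty convex set $\partial\psi(x)$ of subgradients. These are the vectors $y$ with
\begin{equation}\label{eq:sub}
\psi(z)\ge\psi(x)+\langle y,z-x\rangle\quad\mbox{for all $z$ in the domain of $\psi$.}
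\end{equation}
The $k$th component of $y$ lies between the two one-sided $k$th partial derivatives at $x$. These are Borel functions of $x$, and they differ at no more than countably many points of any line parallel to the $k$th axis. By Fubini's theorem, $\partial\psi(x)$ consists of a single vector $\nabla\psi(x)$ for Lebesgue almost every $x$ in the domain. We set $\nabla\psi=0$ at all other points of $\R^N$.

\begin{lemma}\label{lem:dual}
There is a Lipschitz continuous convex function $\psi_M:\R^N\to\R$ such that $x_i^f\in\partial\psi_M(x_j^f)$ whenever $t_{ij}^\ast>0$, and $\bar x_j^a\in\partial\psi_M(x_j^f)$ for all $j$.
\end{lemma}

\begin{proof}
Since the marginals are fixed, (\ref{eq:lp}) amounts to maximizing $\sum_{i,j}t_{ij}\langle x_i^f,x_j^f\rangle$. Linear programming duality yields numbers $a_j$, $b_i$ such that $\langle x_i^f,x_j^f\rangle-b_i\le a_j$ for all $i,j$, with equality whenever $t_{ij}^\ast>0$. Define
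\[
\psi_M(x)=\max_{1\le i\le M}\bigl(\langle x_i^f,x\rangle-b_i\bigr).
\]
If $t_{ij}^\ast>0$, the $i$th affine function attains the maximum at $x_j^f$, so its slope $x_i^f$ is a subgradient there. The point $\bar x_j^a$ is a convex combination of such slopes.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\psi:U\to\R$ be convex, $X\sim\mu$ and $Z=\nabla\psi(X)$. Let $Y$ be a random variable on the same probability space with the same law as $Z$.
\begin{itemize}
\item[(a)] If $Y=\nabla\varphi(X)$ for a convex function $\varphi:U\to\R$, then $Y=Z$ almost surely.
\item[(b)] In general, $\E[\|X-Z\|^2]\le\E[\|X-Y\|^2]$, where the value $+\infty$ is allowed.
\end{itemize}
\end{lemma}

\begin{proof}
If real random variables $A$ and $B$ have the same law, then
\[
\Prob(B\le s<A)=\Prob(B\le s)-\Prob(A\le s,\,B\le s)=\Prob(A\le s<B).
\]
Integration over $s\in\R$ gives
\begin{equation}\label{eq:sym}
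\E[(A-B)^+]=\E[(B-A)^+]\in[0,\infty].
\end{equation}

Let $\psi^\ast(y)=\sup_{z\in U}(\langle z,y\rangle-\psi(z))$, which is lower semicontinuous and hence Borel. For $x\in U$ we have $\psi^\ast(y)\ge\langle x,y\rangle-\psi(x)$, with equality exactly when $y\in\partial\psi(x)$. Almost surely $\partial\psi(X)=\{Z\}$. Thus $\psi^\ast(Z)$ is almost surely finite, so is $\psi^\ast(Y)$ by equality of the laws, and almost surely
\begin{equation}\label{eq:key}
\psi^\ast(Y)-\psi^\ast(Z)\ge\langle X,Y-Z\rangle,\quad\mbox{with strict inequality if }Y\ne Z.
\end{equation}

(a) The same reasoning for $\varphi$ gives $\varphi^\ast(Z)-\varphi^\ast(Y)\ge\langle X,Z-Y\rangle$, with all terms finite. Add this to (\ref{eq:key}). The random variables $A=(\psi^\ast-\varphi^\ast)(Y)$ and $B=(\psi^\ast-\varphi^\ast)(Z)$ then satisfy $A\ge B$, strictly if $Y\neq Z$. They have the same law, so (\ref{eq:sym}) forces $A=B$, and hence $Y=Z$, almost surely.

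(b) Now take $A=\|Y\|^2-2\psi^\ast(Y)$ and $B=\|Z\|^2-2\psi^\ast(Z)$, which again have the same law. Inequality (\ref{eq:key}) becomes
\[
\|X-Z\|^2+(A-B)\le\|X-Y\|^2 .
\]
We may assume that the right-hand side is integrable. Then so is $(A-B)^+$, and by (\ref{eq:sym}) the difference $A-B$ is integrable with mean zero. Taking expectations proves the claim.
\end{proof}

\begin{theorem}[\citealp{reich13}]\label{thm}
There is a non-random Borel map $\Psi:\R^N\to\R^N$ such that, almost surely and for every choice of solutions of (\ref{eq:lp}), the maps $\Psi_M$ converge weakly to $\Psi$ as $M\to\infty$. If $X^f\sim\mu$, then $X^a=\Psi(X^f)$ has the posterior law $\nu$, and
\[
\E[\|X^f-X^a\|^2]\le\E[\|X^f-Y\|^2]
\]
for every $Y\sim\nu$ defined jointly with $X^f$. In particular, $\Psi$ minimizes the expected squared distance among all maps from $\mu$ to $\nu$. Moreover, $\Psi$ is the gradient of a convex function on $U$.
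\end{theorem}

\begin{proof}
Fix a realization of the samples for which (\ref{eq:lln}) holds, and a solution ${\bf T}^\ast$ for each large $M$. By Skorokhod's representation theorem \citep[Theorem 6.7]{billingsley99}, an auxiliary probability space carries random variables $X_M\sim\mu_M$ and $X\sim\mu$ with $X_M\to X$ almost surely. All probabilities below refer to this space, enlarged if necessary. Given $X_M$, draw an index pair $(i,j)$ from the distribution ${\bf T}^\ast$ conditioned on $x_j^f=X_M$. The pair then has unconditional distribution ${\bf T}^\ast$. Let $Y_M=x_i^f$ be the resampled point and $\bar Y_M=\bar x_j^a$ the averaged point. By construction and by Lemma \ref{lem:dual},
\[
Y_M\sim\nu_M,\qquad (X_M,\bar Y_M)\sim\gamma_M,\qquad Y_M,\,\bar Y_M\in\partial\psi_M(X_M).
\]

\emph{Step 1. On each compact set $K\subset U$, the subgradients of $\psi_M$ are bounded uniformly in $M$.}
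Suppose not. As each single $\psi_M$ is Lipschitz, there are then, along a subsequence, non-random $z_M\in K$ and $y_M\in\partial\psi_M(z_M)$ with $z_M\to z\in K$, $\|y_M\|\to\infty$ and $y_M/\|y_M\|\to e$ for a unit vector $e$. Adding two instances of (\ref{eq:sub}) gives
\[
\langle y_M-Y_M,\,z_M-X_M\rangle\ge0 .
\]
Divide by $\|y_M\|$. Since $Y_M$ converges in law, $Y_M/\|y_M\|\to0$ in probability, and we obtain $\langle e,z-X\rangle\ge0$ almost surely. The closed half-space $\{x:\langle e,z-x\rangle\ge0\}$ therefore contains the support of $\mu$, and hence contains $U$. This is impossible, because $z+\varepsilon e\in U$ for small $\varepsilon>0$.

\emph{Step 2. Passage to the limit.}
Subtract constants so that all $\psi_M$ vanish at one fixed point of $U$. By Step 1 and (\ref{eq:sub}), they are uniformly Lipschitz on each compact subset of $U$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $\psi_M$ converges locally uniformly on $U$ to a function $\psi$, which is necessarily convex. We work along this further subsequence.

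Almost surely, $X_M\to X\in U$ and $\partial\psi(X)=\{\nabla\psi(X)\}$. For each such outcome the sequence $Y_M$ is bounded by Step 1. Letting $M\to\infty$ in
\[
\psi_M(z)\ge\psi_M(X_M)+\langle Y_M,z-X_M\rangle,\qquad z\in U,
\]
shows that all its accumulation points lie in $\partial\psi(X)$. The same argument applies to $\bar Y_M$. Hence
\[
Y_M\to\nabla\psi(X)\quad\mbox{and}\quad\bar Y_M\to\nabla\psi(X)\quad\mbox{almost surely.}
\]
The first limit and (\ref{eq:lln}) show that $\nabla\psi(X)\sim\nu$. The second shows that $\gamma_M$ converges weakly to the law of $(X,\nabla\psi(X))$.

\emph{Step 3. Identification of the limit.}
By Lemma \ref{lem:compare}(a), any two gradients of convex functions on $U$ that carry $\mu$ to $\nu$ agree $\mu$-almost everywhere. Step 2 shows that such a gradient exists; fix one and call it $\Psi$. The limit in Step 2 is then the law of $(X,\Psi(X))$, whatever the realization, the solutions ${\bf T}^\ast$ and the subsequence. Thus the whole sequence $\gamma_M$ converges to this law. The minimality of $\Psi$ is Lemma \ref{lem:compare}(b).
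\end{proof}

Independence was used only to obtain (\ref{eq:lln}). The convergence of $\gamma_M$ therefore holds for any sequence of ensembles that satisfies (\ref{eq:lln}), including ensembles that are deterministic, are not nested, or contain repeated members. The proof also covers positive prior weights $w_j^f$: one replaces $1/M$ by $w_j^f$ in $\mu_M$, $\gamma_M$ and (\ref{eq:lp}), and $Mt_{ij}^\ast$ by $t_{ij}^\ast/w_j^f$ in (\ref{eq:et}), and assumes (\ref{eq:lln}) for the weighted prior and posterior ensembles.

\section{Application to posterior moments and filtering} \label{sec4}

Theorem \ref{thm} gives, almost surely,
\begin{equation}\label{eq:cons}
\bar g_M^a=\frac1M\sum_{j=1}^M g(\bar x_j^a)\to\int g\,d\nu
\end{equation}
for all bounded continuous $g$. If $\nu$ has a finite moment of order $p\ge1$, then (\ref{eq:cons}) extends to continuous $g$ with $|g(x)|\le C(1+\|x\|^p)$. Indeed, Jensen's inequality and the strong law of large numbers yield
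\[
\frac1M\sum_{j=1}^M\|\bar x_j^a\|^p\le\sum_{i=1}^M w_i\|x_i^f\|^p\to\int\|x\|^p\,\nu(dx).
\]
The integrals of the non-negative continuous functions $C(1+\|x\|^p)\pm g(x)$ are lower semicontinuous under weak convergence. Together with the preceding bound, this gives $\liminf_M(\pm\bar g_M^a)\ge\pm\int g\,d\nu$.

The ET filter alternates the transform with propagation of the ensemble by a model. Suppose that the initial ensemble is drawn independently from a law with a PDF, that the model acts between observation times by $C^1$ diffeomorphisms of $\R^N$, and that the likelihoods are positive, bounded and continuous. Propagation and Bayesian reweighting then preserve both weak convergence and the existence of a PDF. If the ensemble converges weakly to the exact filtering distribution after one assimilation step, then (\ref{eq:lln}) holds at the next step, and the remark following Theorem \ref{thm} applies. By induction, the filter is almost surely consistent after any fixed number of steps. Consistency for general weighted input ensembles was obtained earlier by \citet{myers21} under the additional hypotheses mentioned in the introduction.

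\section{Conclusions}

We have derived Reich's convergence theorem directly from the dual of the linear program that defines the method. Existence, uniqueness and optimality of the limit map are established within the proof. Cyclical monotonicity, Rockafellar's construction, Aleksandrov's lemma and the stability theorem for optimal couplings are not needed. Since the argument rests on compactness, it gives no rate of convergence. Rates for the gradients of the potentials in Lemma \ref{lem:dual} are known for unweighted samples from compactly supported measures with a bounded source density \citep{cpp26}. It would be useful to have corresponding estimates for importance-weighted ensembles with unbounded support.

\end{document}
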